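\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\XX}{\mathcal X}
\newcommand{\YY}{\mathcal Y}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\menge}[2]{\big\{#1\mid #2\big\}}
\newcommand{\infc}{\mathbin{\square}}
\newcommand{\cinf}{\mathbin{\overline{\square}}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\renewcommand{\theenumi}{(\roman{enumi})}
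\renewcommand{\labelenumi}{\textup{\theenumi}}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily Proximal splitting without qualification conditions:\\
an impossibility theorem and a hierarchy of limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of convex functions built from sums, linear
compositions and closed infimal convolutions. The constituent functions are
accessed through their proximity operators, and a minimizer exists, but a
Kuhn--Tucker point need not. We prove that no deterministic algorithm converges
to a minimizer of $f+g$ for all such pairs on the plane, even if the domains are
compact and values and subgradients are available. We also determine which
families of error bounds, no stronger than a square-root bound, make convergence
possible. For expressions with $d$ nested levels, $d+1$ successive limits always
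suffice, and in the worst case they are necessary in dimension $d+1$. The model
of D\~ung and V\~u, with closed infimal convolutions, requires exactly four in
the worst case. For semialgebraic data in finite dimension one limit suffices,
and we give an explicit splitting algorithm for that model.
\end{abstract}

\section{Introduction}
All spaces below are real Hilbert spaces, and $q=\|\cdot\|^2/2$. We write
$\Gamma_0(\HH)$ for the proper lower semicontinuous convex functions on $\HH$.
A function $f\in\Gamma_0(\HH)$ has conjugate $f^*$ and subdifferential
$\partial f$. For $\gamma>0$, its Moreau envelope is
\begin{equation}
e_\gamma f\colon x\mapsto\min_{y\in\HH}\big(f(y)+q(x-y)/\gamma\big),
\end{equation}
and the minimum is attained at the single point $\prox_{\gamma f}x$.

The first task of proximal splitting is to
\begin{equation}\label{e:p1}
\underset{x\in\HH}{\text{minimize}}\;f(x)+g(x)
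\end{equation}
by using $f$ and $g$ separately. The standard convergence theorems assume more
than the existence of a minimizer. They require that the extended set of
solutions \cite{ES}, or Kuhn--Tucker set,
\begin{equation}
E(f,g)=\menge{(x,v)}{-v\in\partial f(x),\;v\in\partial g(x)}
\end{equation}
be nonempty, which is ensured in practice by a qualification condition. The same
hypothesis is made in \cite{BrC} for the problem
\begin{equation}\label{e:p2}
\underset{x\in\HH}{\text{minimize}}\;f(x)+g(Lx),
\end{equation}
where $L$ is linear and bounded. Parallel sums of operators, which correspond to
infimal convolutions $\ell\infc g\colon x\mapsto\inf_y(\ell(y)+g(x-y))$, enter
with \cite{CP}. Without a qualification condition $\ell\infc g$ may fail to be
lower semicontinuous, so we use its closed version
$\ell\cinf g=(\ell^*+g^*)^*$, which leads to the same dual problem. With a
smooth term $\varphi$, the model reads
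\begin{equation}\label{e:p3}
\underset{x\in\HH}{\text{minimize}}\;f(x)+(\ell\cinf g)(Lx)+\varphi(x).
\end{equation}
Linear operators were then placed inside the infimal convolution \cite{BeC,BH},
\begin{equation}\label{e:p4}
\underset{x\in\HH}{\text{minimize}}\;
f(x)+\big((\ell\circ N)\cinf(g\circ M)\big)(Lx)+\varphi(x).
\end{equation}
D\~ung and V\~u \cite{DV} treat coupled systems of this type. They formulate
their problem directly as the search for a point of the extended set of
solutions. The later and more general framework of \cite{BuC} also rests on a
Kuhn--Tucker point.

In each of these models, a Kuhn--Tucker point reduces the problem to a monotone
inclusion with two operators, and one convergent sequence results. We ask
whether this hypothesis is a feature of the known algorithms only, or whether
the existence of a minimizer is insufficient for every algorithm. The following
problem contains all the models above.

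\begin{problem}\label{prob}
An \emph{expression} $F$ is obtained from finitely many proper lower
semicontinuous convex functions, its \emph{data}, by finitely many conjugations
$G\mapsto G^*$ and \emph{sums}
\begin{equation}\label{e:sum}
(G_1,\ldots,G_p)\mapsto\varphi+\sum_{j=1}^pG_j(L_j\cdot-r_j).
\end{equation}
Here $p\geq1$, the $L_j$ are bounded linear operators, the $r_j$ are vectors,
and $\varphi$ is convex with a Lipschitzian gradient. Every sum is assumed to be
proper. A sum has \emph{level} $1$ if its terms contain no sum. Otherwise its
level exceeds by one the largest level occurring in its terms. The \emph{depth}
$d$ of $F$ is the largest level in $F$, or $0$ if there is no sum. Everything in
$F$ except the data is called its \emph{form}. Assuming only that $F$ has a
minimizer, the problem is to find one.
\end{problem}

The earlier models fit into Problem~\ref{prob} as follows.
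\begin{enumerate}
\item Depth $0$ is the setting of the proximal point algorithm.
\item Problems \eqref{e:p1} and \eqref{e:p2} have depth $1$.
\item Problem \eqref{e:p3} has depth $2$.
\item Problem \eqref{e:p4} and its multivariate version
\cite[Problem~3.1]{DV} have depth $3$.
\end{enumerate}

We use a broad notion of algorithm. A \emph{query} to a data function $f$ is a
pair $(\gamma,x)$, and its answer is the exact pair
$(\prox_{\gamma f}x,e_\gamma f(x))$. A \emph{procedure} is a deterministic rule
that knows the form, chooses each query in the light of the earlier answers,
stops after finitely many queries on every instance considered, and returns a
point. Its memory and computing power are unrestricted, and it need not be
continuous. An \emph{algorithm} is a sequence of procedures. Thus variable
steps, line searches, inertia, restarts and averaging are all allowed. A
\emph{method with $r$ limits} is a family of procedures whose outputs
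$x_{n_1,\ldots,n_r}$ are such that, on every instance, the successive strong
limits
\begin{equation}
\lim_{n_r\to\infty}\cdots\lim_{n_1\to\infty}x_{n_1,\ldots,n_r}
\end{equation}
exist and the last one is a correct answer.

In Section~\ref{s:2} we show that $d+1$ limits suffice at depth $d$, and that
one suffices for semialgebraic expressions in finite dimension. The main results
are the lower bounds of Section~\ref{s:3}. No algorithm solves every solvable
instance of \eqref{e:p1} on the plane. A family of error bounds of the type
defined there can replace the Kuhn--Tucker point if and only if a single modulus
dominates it. Moreover, the number $d+1$ cannot be lowered in general, so that
\eqref{e:p2}, \eqref{e:p3} and \eqref{e:p4} require exactly two, three and four
limits in the worst case. Section~\ref{s:4} treats the model of \cite{DV} and
some examples.

Earlier work on this question concerns particular schemes. Ryu, Liu and Yin
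\cite{RLY} obtain asymptotic feasibility and optimality properties of the
Douglas--Rachford method under strong duality, without dual solutions.
Nonconvergent examples for specific methods are built in \cite{BP,Tao}. Our
upper bounds use classical ideas: iterative regularization \cite{BaP},
hierarchies of small parameters \cite{Att,Cab}, the variational sum \cite{ABT}
and variable smoothing \cite{BH2}. The influence of the relative size of two
regularization parameters on singular semidefinite programs is analyzed in
\cite{TLMO}. Counting limits is the idea behind Hansen's solvability complexity
index \cite{Han}. It is applied to optimization in \cite{BHV}, where the
question is whether a prescribed accuracy can be guaranteed from inexact input.
Links between limits of algorithms and Baire classes appear in \cite{Vin,NP},
and arguments with a resisting oracle go back to \cite{NY}. We know of no
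earlier result that excludes the convergence of all splitting algorithms, or
that separates the models above.

\medskip
\noindent{\bf Notations.} We set $\NN=\{1,2,\ldots\}$ and denote by $\iota_C$
the indicator function of $C$ in the sense of convex analysis. The following
facts are in \cite{BC}. For $f\in\Gamma_0(\HH)$, the gradient
$\nabla e_\gamma f=(\Id-\prox_{\gamma f})/\gamma$ is $1/\gamma$-Lipschitzian,
$(e_\gamma f)^*=f^*+\gamma q$, and $e_\gamma f\uparrow f$ as
$\gamma\downarrow0$. Moreau's identities read
\begin{equation}\label{e:moreau}
\prox_{\gamma f^*}x=x-\gamma\prox_{f/\gamma}(x/\gamma),\qquad
e_\gamma f^*(x)=q(x)/\gamma-e_{1/\gamma}f(x/\gamma).
\end{equation}
If $f$ has a minimizer, then the minimizer of $f+\alpha q$ converges strongly,
as $\alpha\downarrow0$, to the minimizer of $f$ of least norm. A function is
semialgebraic if its epigraph is defined by a finite Boolean combination of
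polynomial inequalities. Finally, since local minimizers of convex functions are
global,
\begin{equation}\label{e:local}
\begin{gathered}
\text{if $f,\widetilde f\in\Gamma_0(\HH)$ coincide near $\prox_{\gamma f}x$,}\\
\text{then they give the same answer to the query $(\gamma,x)$.}
\end{gathered}
\end{equation}

\section{Algorithm and convergence}\label{s:2}
We regularize each level with its own parameter and remove the regularizations
from the inside out.

\begin{theorem}\label{t:up}
In Problem~\ref{prob}, let $\widehat x$ be the minimizer of $F$ of least norm.
For $\lambda\in\left]0,1\right]^{d+1}$, let $F_\lambda$ be obtained from $F$ by
replacing each term $G_j$ of each sum of level $i$ with $e_{\lambda_i}G_j$, for
$i=1,\ldots,d$. Set
\begin{equation}
x(\lambda)=\argmin\,(F_\lambda+\lambda_{d+1}q).
\end{equation}
Then the following hold.
\begin{enumerate}
\item\label{t:upi} The points $x(\lambda)$ and $\prox_{\gamma F_\lambda}x$ can
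be computed to any prescribed accuracy from finitely many evaluations of the
proximity operators of the data, the gradients of the smooth terms, the linear
operators and their adjoints.
\item\label{t:upii} In the strong topology,
\begin{equation}\label{e:iter}
\lim_{\lambda_d\downarrow0}\cdots\lim_{\lambda_1\downarrow0}
\prox_{\gamma F_\lambda}x=\prox_{\gamma F}x
\quad\text{and}\quad
\lim_{\lambda_{d+1}\downarrow0}\cdots\lim_{\lambda_1\downarrow0}x(\lambda)
=\widehat x.
\end{equation}
Hence a method with $d+1$ limits solves Problem~\ref{prob}. A method with $d$
limits computes $\prox_{\gamma F}x$, whether or not $F$ has a minimizer.
\item\label{t:upiii} Suppose that the spaces are finite-dimensional and that the
data and the smooth terms are semialgebraic. Let
$\lambda_n=(\lambda_{1,n},\ldots,\lambda_{d+1,n})\in\left]0,1\right[^{d+1}$
satisfy
\begin{equation}\label{e:sched}
\lambda_{d+1,n}\to0\quad\text{and}\quad
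\frac{\log\lambda_{i,n}}{\log\lambda_{i+1,n}}\to+\infty\quad(1\leq i\leq d).
\end{equation}
Then $x(\lambda_n)\to\widehat x$. Hence one limit suffices for these instances.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{t:upi}: We show by induction that the proximity operators of every
subexpression $G$ of $F_\lambda$ can be evaluated to any accuracy. This is clear
for the data, and it passes to conjugates by \eqref{e:moreau}. A regularized sum
$G$ of level $i$ has the gradient
\begin{equation}\label{e:grad}
\nabla G(y)=\nabla\varphi(y)+\frac1{\lambda_i}\sum_{j=1}^p
L_j^*(\Id-\prox_{\lambda_iG_j})(L_jy-r_j).
\end{equation}
It can be evaluated to any accuracy by the induction hypothesis, and it has a
Lipschitz constant $\beta$ determined by the form and by $\lambda$. The point
$\prox_{\gamma G}x$ is the fixed point of
\[
y\mapsto y-\frac{y-x+\gamma\nabla G(y)}{1+\gamma\beta},
\]
which is a contraction with the known constant $\gamma\beta/(1+\gamma\beta)$.
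Finitely many inexact Banach iterations therefore reach any prescribed accuracy.
Lastly, $x(\lambda)=\prox_{F_\lambda/\lambda_{d+1}}0$.

\ref{t:upii}: Write $G_n\rightsquigarrow G$ if
$\prox_{\gamma G_n}x\to\prox_{\gamma G}x$ for all $\gamma$ and $x$. We use three
facts.

(a) Conjugation preserves $\rightsquigarrow$, by \eqref{e:moreau}.

(b) A regularized sum with a fixed parameter preserves $\rightsquigarrow$.
Indeed, if its terms converge, then $\nabla G_n\to\nabla G$ pointwise by
\eqref{e:grad}. For $u=\prox_{\gamma G}x$ we have
$u=\prox_{\gamma G_n}(u+\gamma\nabla G_n(u))$, so nonexpansiveness gives
$\|\prox_{\gamma G_n}x-u\|\leq\gamma\|\nabla G_n(u)-\nabla G(u)\|\to0$.

(c) If $G_n,G\in\Gamma_0(\HH)$ and $G_n\uparrow G$ pointwise, then
$G_n\rightsquigarrow G$ and $e_\gamma G_n\to e_\gamma G$ pointwise. To see this,
set $u_n=\prox_{\gamma G_n}x$ and $\mu_n=e_\gamma G_n(x)\leq e_\gamma G(x)$. For
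$n\geq l$, strong convexity yields
\[
\mu_n\geq G_l(u_n)+q(u_n-x)/\gamma\geq\mu_l+q(u_n-u_l)/\gamma.
\]
Thus $(\mu_n)$ converges and $(u_n)$ is a Cauchy sequence, with limit $u$ say.
By lower semicontinuity, $G_l(u)+q(u-x)/\gamma\leq\lim\mu_n\leq e_\gamma G(x)$.
Letting $l\to\infty$ proves (c).

Now let $\lambda_i=0$ mean that the sums of level $i$ are left unchanged.
Suppose that $\lambda_1=\cdots=\lambda_{i-1}=0$, and let $\lambda_i\downarrow0$
with the remaining parameters fixed and positive. The terms of the sums of level
$i$ are those of $F$, so these sums increase to the corresponding sums of $F$.
They converge by (c), and the whole expression converges by (a) and (b). Taking
$i=1,\ldots,d$ in turn gives the first formula in \eqref{e:iter}. The second
follows from it, since $\prox_{F/\alpha}0\to\widehat x$ as $\alpha\downarrow0$.
To obtain the methods, apply \ref{t:upi} with $\lambda_i=1/n_i$ and accuracy
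$1/n_1$.

\ref{t:upiii}: Fix $\varepsilon>0$. Sums, conjugates, envelopes and minimizers
are defined by first-order formulas. By the Tarski--Seidenberg theorem
\cite{BCR}, the set
\[
S=\menge{\lambda\in\left]0,1\right]^{d+1}}{\|x(\lambda)-\widehat x\|<\varepsilon}
\]
is therefore defined by sign conditions on finitely many nonzero polynomials.
For $p\in\NN$, set
\[
U_p=\menge{\lambda}{0<\lambda_{d+1}<1/p,\;\;
0<\lambda_i<\lambda_{i+1}^p\;\;(1\leq i\leq d)}.
\]
Let $P$ be one of these polynomials, of degree $D$, and let $\lambda^a$ be its
monomial with the lexicographically smallest exponent. If $\lambda^b$ is another
of its monomials, then $b_i>a_i$ at the first index $i$ where $a$ and $b$
differ. On $U_p$ with $p>D$, the ratio $\lambda^b/\lambda^a$ is at most
$\lambda_i\lambda_{i+1}^{-D}<1/p$ if $i\leq d$, and at most $\lambda_{d+1}<1/p$
if $i=d+1$. Hence $P$ has a constant sign on $U_p$ for large $p$. It follows
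that, for some $p$, either $U_p\subset S$ or $U_p\cap S=\varnothing$. The second
case contradicts \eqref{e:iter}: choosing $\lambda_{d+1},\ldots,\lambda_1$ small
enough, in this order, gives a point of $U_p\cap S$. By \eqref{e:sched},
$\lambda_n\in U_p\subset S$ for all large $n$.
\end{proof}

\begin{remark}
The proof of \ref{t:upi} needs the proximity operators of the data only to a
prescribed accuracy. The parameters in \ref{t:upiii} do not depend on the
dimensions or on the degrees of the data. No rate of convergence is asserted.
\end{remark}

\section{Impossibility of convergence}\label{s:3}
We begin with problem \eqref{e:p1}. A \emph{modulus} is a continuous,
nondecreasing, concave function $\omega$ on $\left[0,+\infty\right[$ such that
$\omega(0)=0$ and $\omega(t)\geq\sqrt t$ on $[0,1]$. A pair $(f,g)$ in
$\Gamma_0(\HH)$ with $f+g$ proper is \emph{$\omega$-qualified} if there are a
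minimizer $\overline x$ of $f+g$ and a constant $c>0$ such that
\begin{equation}\label{e:qual}
f(u)+g(u')\geq(f+g)(\overline x)-c\,\omega(\|u-u'\|)
\quad\text{whenever }\|u-\overline x\|\leq1,\;\|u'-\overline x\|\leq1.
\end{equation}
A Kuhn--Tucker point gives this error bound with $t$ in place of $\omega(t)$,
hence with every modulus. At the other extreme, weak compactness of the unit
ball and weak lower semicontinuity show that every pair with a minimizer is
$\omega$-qualified for some $\omega$.

For the next theorem we also admit \emph{local queries}. Such a query returns
the germ of $f$ or $g$ at a chosen point, and so reveals the value, the
subdifferential and any derivatives there.

\begin{theorem}\label{t:mod}
Suppose that $\dim\HH\geq2$. Let $\Phi$ be a nonempty set of moduli, and let
$\mathcal P$ be the class of pairs that are $\omega$-qualified for some
$\omega\in\Phi$. Then the following are equivalent.
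\begin{enumerate}
\item\label{t:modi} There is a modulus $\psi$ such that $\omega(t)=O(\psi(t))$
as $t\downarrow0$, for every $\omega\in\Phi$.
\item\label{t:modii} Some algorithm converges strongly to a minimizer of $f+g$
for every $(f,g)\in\mathcal P$.
\item\label{t:modiii} Some algorithm, which may also make local queries,
converges weakly to a minimizer of $f+g$ for every $(f,g)\in\mathcal P$.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{t:modi}$\Rightarrow$\ref{t:modii}: Every pair in $\mathcal P$ satisfies
\eqref{e:qual} with $\psi$. Let $\mu=\min(f+g)$ and let $\widehat x$ be the
minimizer of least norm. For small $\lambda>0$, set $\eta=\psi(\sqrt\lambda)$
and $\alpha=\sqrt\eta$, and let $x$ minimize
$e_\lambda f+e_\lambda g+\alpha q$. By Theorem~\ref{t:up}\ref{t:upi}, it is
enough to prove that $x\to\widehat x$ as $\lambda\downarrow0$. Put
$u=\prox_{\lambda f}x$, $u'=\prox_{\lambda g}x$ and
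$\rho^2=\|x-u\|^2+\|x-u'\|^2$. Comparison with $\widehat x$ gives
\begin{equation}\label{e:cmp}
f(u)+g(u')+\frac{\rho^2}{2\lambda}+\alpha q(x)\leq\mu+\alpha q(\widehat x).
\end{equation}
Let $R=1+\|u-\overline x\|+\|u'-\overline x\|$ and apply \eqref{e:qual} to
$\overline x+(u-\overline x)/R$ and $\overline x+(u'-\overline x)/R$. By
convexity, and because $\psi(t)\leq\eta(1+t/\sqrt\lambda)$ for all $t\geq0$,
\[
\mu-f(u)-g(u')\leq cR\,\psi(\|u-u'\|/R)
\leq c'\eta\big(1+\|x\|+\rho/\sqrt\lambda\big),
\]
where $c'$ does not depend on $\lambda$. Inserting this in \eqref{e:cmp} and
using $c'\eta\rho/\sqrt\lambda\leq\rho^2/(4\lambda)+c'^2\eta^2$, we obtain
\[
\frac{\rho^2}{4\lambda\alpha}+q(x)\leq
q(\widehat x)+c'\alpha(1+\|x\|)+c'^2\alpha^3.
\]
Hence $x$ stays bounded, $\rho\to0$, and $\limsup\|x\|\leq\|\widehat x\|$. By
\eqref{e:cmp} and weak lower semicontinuity, every weak sequential cluster point
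of $x$ is a minimizer, and it must be $\widehat x$. The bound on the norms makes
the convergence strong.

\ref{t:modii}$\Rightarrow$\ref{t:modiii}: This is clear.

\ref{t:modiii}$\Rightarrow$\ref{t:modi}: We work on $\RR^2$, with coordinates
$(x,y)$. In a larger space, the functions below are extended by $+\infty$
outside a plane. We run the procedures of the algorithm one after another, so
that their queries form a single sequence.

\emph{Step 1: two domains that touch along a hidden line.} For an irrational
$\theta\in\left]0,1\right[$, set
\[
b_\theta(y)=\sup_{n\in\NN}\Big(-\frac1n-n(y-a_n)\Big),
\quad\text{where}\quad a_n=2^{-n}\lfloor2^n\theta\rfloor.
\]
Then $b_\theta(y)=+\infty$ for $y<\theta$. Since
$0\leq n(\theta-a_n)\leq2/n$,
\begin{equation}\label{e:bar}
-5\sqrt t\leq b_\theta(\theta+t)\leq-2\sqrt t\qquad(0\leq t\leq1),
\end{equation}
where for $t>0$ the lower bound comes from $n=\lceil t^{-1/2}\rceil$. Let
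$Q=[-1,1]\times[0,1]$. For a nonempty finite set $\sigma$ of affine functions on
$\RR^2$ with rational coefficients, define
\begin{equation}\label{e:pair}
f_{\sigma,\theta}(x,y)=\max_{l\in\sigma}l(x,y)+b_\theta(y)+\iota_Q(x,y),
\qquad g_\theta(x,y)=b_{1-\theta}(1-y)+\iota_Q(x,y).
\end{equation}
Their domains are rectangles that meet along a segment of the line $y=\theta$.
By the lower bound in \eqref{e:bar}, the pair is qualified for the modulus
$\sqrt t$, so it belongs to $\mathcal P$. By the upper bound, neither function
has a subgradient on that line, so no proximal point lies on it.

Fix $\delta>0$. If $|\theta'-\theta|<\delta/2$, only the terms with
$n\leq\max\{1,4/\delta\}$ matter in $b_{\theta'}$ on $[\theta+\delta,1]$, and
these terms do not change when $\theta'$ is close enough to $\theta$. The same
reasoning applies to $g_\theta$. Thus, for irrational $\theta'$ near $\theta$,
the pairs \eqref{e:pair} for $\theta$ and $\theta'$ coincide where
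$|y-\theta|>\delta$. In view of \eqref{e:local}, every query other than a local
query on the line $y=\theta$ has the same answer for all irrational $\theta'$
near $\theta$.

Let $T_{\sigma,n}$ be the set of those $\theta$ for which, in the run on
$(f_{\sigma,\theta},g_\theta)$, the $n$th query is the first local query on the
line $y=\theta$. Let $\theta\in T_{\sigma,n}$ and let $\theta'\neq\theta$ be
close to it. The first $n-1$ answers are the same in the two runs. So is the
$n$th query, and therefore $\theta'\notin T_{\sigma,n}$. Each $T_{\sigma,n}$ is
thus discrete, hence countable. We fix an irrational $\theta$ outside all these
sets, omit it from the notation, and write $t=y-\theta$. No run on a pair
$(f_\sigma,g)$ makes a local query on the line $t=0$.

\emph{Step 2: a countable tree of instances.} To each sequence
$s=(m_1,\ldots,m_j)$ of integers $1\leq m_1<\cdots<m_j$ we attach, by induction
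on $j$, an affine function $l_j$, an integer $n(s)$ and a rational number
$\delta(s)>0$. Write $\varepsilon_i=4^{-m_i}$ and
$\delta_i=\delta(m_1,\ldots,m_i)$, and set
\begin{equation}
l_j=h_j(x)-K_jt,\qquad h_j(x)=-\varepsilon_j\big(\kappa_j+(-1)^jx\big),\qquad
K_j=\sum_{i<j}\frac{4\varepsilon_i}{\delta_i}.
\end{equation}
Here $\kappa_j\in[2,3]$ is chosen so that $l_j$ has rational coefficients as a
function of $(x,y)$. On $[-1,1]$ we have
$-4\varepsilon_j\leq h_j\leq-\varepsilon_j$, and so $h_1\leq\cdots\leq h_j$.
With $\sigma_j=\{l_1,\ldots,l_j\}$, the only minimizer of $f_{\sigma_j}+g$ is
therefore $((-1)^j,\theta)$. Choose $n(s)\geq j$ so that the first coordinate of
output number $n(s)$ on this pair is within $1/2$ of $(-1)^j$. Then choose a
rational $\delta(s)\in\left]0,\varepsilon_j\right]$ such that all local queries
and all proximal points up to that output satisfy $|t|>\delta(s)$.

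\emph{Step 3: the modulus $\psi$.} For each such sequence $s$, including the
empty one, and for small $t>0$, put
\[
\psi_s(t)=\min\menge{4^{-m}}{(s,m)\text{ is increasing and }\delta(s,m)\geq t}.
\]
For small $t$ the set is nonempty and finite, and $\psi_s(t)\to0$ as
$t\downarrow0$. Enumerate these functions, and choose $t_p\downarrow0$ so that
the first $p$ of them are defined and at most $2^{-p}$ on
$\left]0,t_p\right]$. Then
\[
\psi(t)=\sqrt t+\sum_{p\in\NN}2^{1-p}\min\{1,t/t_p\}
\]
is a modulus, and $\psi\geq2^{-p}$ on $[t_{p+1},t_p]$. Hence each $\psi_s$ is at
most $\psi$ near $0$.

\emph{Step 4: an instance on which the algorithm oscillates.} Suppose that some
$\omega\in\Phi$ is not $O(\psi)$. Given $s$ of length $j-1$, there is a small
$t$ with $\psi_s(t)\leq\psi(t)\leq2^{-j}\omega(t)$. Let $m_j$ attain the minimum
that defines $\psi_s(t)$, so that $\delta(s,m_j)\geq t$. In this way we obtain
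an infinite sequence $(m_j)_{j\in\NN}$ with
\begin{equation}\label{e:branch}
\varepsilon_j\leq2^{-j}\omega(\delta_j)\qquad(j\in\NN).
\end{equation}
Let $f=\sup_jf_{\sigma_j}\in\Gamma_0(\RR^2)$. Since $\sup_jh_j=0$ on $[-1,1]$,
the function $f+g$ is the indicator function of $[-1,1]\times\{\theta\}$.

We check that $(f,g)\in\mathcal P$. Let $|x|\leq1$ and $0<t\leq1$, and let $j$
be the least index with $\delta_j\leq t$. By \eqref{e:branch} and the concavity
of $\omega$,
\[
l_j\geq-4\varepsilon_j-\sum_{i<j}4\varepsilon_i\frac t{\delta_i}
\geq-4\sum_{i\leq j}2^{-i}\omega(t)\geq-4\omega(t).
\]
If $u\in\dom f$ and $u'\in\dom g$, each is within $\min\{1,\|u-u'\|\}$ of the
line $t=0$. Together with \eqref{e:bar}, this yields
$f(u)+g(u')\geq-14\,\omega(\|u-u'\|)$. The pair is thus $\omega$-qualified.

For $i>j$, $|x|\leq1$ and $t\geq\delta_j$, we have
$l_i\leq-K_{j+1}t\leq-K_jt-4\varepsilon_j\leq l_j$. Hence $f=f_{\sigma_j}$ where
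$|t|>\delta_j$. By the choice of $\delta_j$ and by \eqref{e:local}, the runs on
$(f,g)$ and $(f_{\sigma_j},g)$ agree up to output number $n(m_1,\ldots,m_j)$.
The first coordinate of the output on $(f,g)$ is therefore at least $1/2$
infinitely often and at most $-1/2$ infinitely often. This contradicts
\ref{t:modiii}.
\end{proof}

\begin{corollary}\label{c:plane}
No algorithm, even with local queries, converges to a minimizer of $f+g$ for all
$f,g\in\Gamma_0(\RR^2)$ whose domains are compact and intersect.
\end{corollary}

\begin{proof}
Steps 1--4 use only such pairs. They would give a modulus $\psi$ such that every
modulus is $O(\psi)$. But $\sqrt\psi$ is a modulus which is not $O(\psi)$.
\end{proof}

We now show that each further level costs one more limit. For a function $f$ on
a Euclidean space, let $f(\cdot,0)$ be its restriction to the hyperplane where
the last coordinate vanishes, and set
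\begin{equation}
\Theta_1f=f(\cdot,0),\qquad\Theta_{d+1}f=\Theta_1\big((\Theta_df)^*\big).
\end{equation}
If $f\in\Gamma_0(\RR^{p+d})$ and the restrictions are proper, then $\Theta_df$
is an expression of depth $d$ on $\RR^p$, with the single data function $f$.

\begin{theorem}\label{t:low}
Let $d\geq1$ and consider Problem~\ref{prob} for $F=\Theta_df$. Then the
following hold.
\begin{enumerate}
\item\label{t:lowi} For data $f\in\Gamma_0(\RR^{d+1})$, no method with $d$
limits finds a minimizer of $F$.
\item\label{t:lowii} For data $f\in\Gamma_0(\RR^{d+1})$, no method with $d-1$
limits computes $\prox_F0$.
\item\label{t:lowiii} For data $f\in\Gamma_0(\RR^{d+2})$, assertion
\ref{t:lowi} holds even if the last limit is replaced with the requirement that
the distance to the set of minimizers tend to $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Delta=\{0,1\}^{\NN}$ carry the product topology and the coordinatewise
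order, with least element $\zero$ and greatest element $\one$. Recall that
$\Sigma^0_1$ consists of the open sets, $\Pi^0_r$ of the complements of
$\Sigma^0_r$ sets, and $\Sigma^0_{r+1}$ of the countable unions of $\Pi^0_r$
sets. We write $1_A$ for the $\{0,1\}$-valued characteristic function of $A$. We
use three classical facts about $\Delta$
\cite[22.4, 22.15, 22.16 and 24.3]{Kec}.
\begin{itemize}
\item[(B1)] Under an $r$-fold iterated pointwise limit of continuous real
functions ($r\geq0$), the preimage of a closed set is in $\Pi^0_{r+1}$.
\item[(B2)] For $r\geq1$, some $\Sigma^0_r$ set is not in $\Pi^0_r$.
\item[(B3)] For $r\geq2$, there are disjoint $\Sigma^0_r$ sets $A$ and $B$ which
are not contained in disjoint $\Pi^0_r$ sets.
\end{itemize}
Call a family $(G_Y)_{Y\in\Delta}$ in $\Gamma_0(\RR^p)$ \emph{admissible} if
$G_Y$ is nondecreasing in $Y$, if $G_\one\leq G_\zero+c$ for some constant
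$c\geq0$, and if $Y\mapsto e_\gamma G_Y(x)$ is continuous for all $\gamma$ and
$x$. Call a family \emph{opaque} if the answer to every query is a locally
constant function of its index. If $(G_Y)$ is admissible, then by
\eqref{e:moreau} so is the family
\begin{equation}\label{e:dual}
G^\sharp_Y=(G_{\one-Y})^*.
\end{equation}

\emph{Step 1: a restriction evaluates an existential quantifier.} Let $(G_Y)$ be
admissible on $\RR^p$. Identify $\{0,1\}^{\NN\times\NN}$ with $\Delta$. For
$X=(X_{ij})$, define $\exists X$ and $Y^n(X)$ in $\Delta$ by
\[
(\exists X)_i=\max_{j\in\NN}X_{ij},\qquad
Y^n(X)_i=\begin{cases}\max_{j\leq n}X_{ij},&i\leq n,\\0,&i>n.\end{cases}
\]
Then $Y^n(X)$ depends on finitely many coordinates of $X$ and increases to
$\exists X$. Set
\begin{equation}\label{e:lift}
\widetilde G_X(x,y)=\sup_{n\in\NN}\Big(G_{Y^n(X)}(x)-\frac1n-ny\Big)
\qquad(x\in\RR^p,\;y\in\RR).
\end{equation}
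We claim that $(\widetilde G_X)$ is admissible and opaque, and that
\begin{equation}\label{e:exists}
\Theta_1\widetilde G_X=G_{\exists X}.
\end{equation}
Indeed, for every $\gamma>0$,
\[
G_{\exists X}(x)\geq\widetilde G_X(x,0)\geq\lim_ne_\gamma G_{Y^n(X)}(x)
=e_\gamma G_{\exists X}(x),
\]
and letting $\gamma\downarrow0$ gives \eqref{e:exists}. In particular
$\widetilde G_X\in\Gamma_0(\RR^{p+1})$. Monotonicity in $X$ and the bound with
the constant $c$ are inherited from $(G_Y)$.

We have $\widetilde G_X(x,y)=+\infty$ for $y<0$, and
$\widetilde G_X(x,y)\leq\widetilde G_X(x,0)-2\sqrt y$ for $y\geq0$. Every
proximal point of $\widetilde G_X$ therefore lies in a half-space $y>\delta$
with $\delta>0$. On that half-space, the terms of \eqref{e:lift} with
$(n-1)\delta\geq c+1$ are dominated by the first term, whatever $X$ is. There
$\widetilde G_X$ depends on finitely many coordinates of $X$. By
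\eqref{e:local} the family is opaque, and this also gives the continuity of the
envelopes.

\emph{Step 2: $d$ levels evaluate $d$ alternating quantifiers.} Let $(G_Y)$ be
admissible on $\RR^p$, and let $Y\colon\Delta\to\Delta$ be such that each set
$\{\xi\mid Y_i(\xi)=1\}$ is in $\Sigma^0_d$. We claim that there is an opaque
family $(f_\xi)_{\xi\in\Delta}$ in $\Gamma_0(\RR^{p+d})$ such that all the
functions $\Theta_1f_\xi,\ldots,\Theta_df_\xi$ are proper and
\begin{equation}\label{e:code}
\Theta_df_\xi=G_{Y(\xi)}\qquad(\xi\in\Delta).
\end{equation}
Write $\{\xi\mid Y_i(\xi)=1\}=\bigcup_jP_{ij}$, where $P_{ij}$ is open and
closed if $d=1$, and is in $\Pi^0_{d-1}$ if $d>1$. Put
$X(\xi)=(1_{P_{ij}}(\xi))$. By \eqref{e:exists},
$G_{Y(\xi)}=\Theta_1\widetilde G_{X(\xi)}$. If $d=1$, then $X$ is continuous and
we take $f_\xi=\widetilde G_{X(\xi)}$. If $d>1$, the coordinates of $\one-X$ are
characteristic functions of $\Sigma^0_{d-1}$ sets. Apply the claim for $d-1$ to
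the map $\one-X$ and to the admissible family $\widetilde G^\sharp$ on
$\RR^{p+1}$ given by \eqref{e:dual}. We get an opaque family with
$\Theta_{d-1}f_\xi=(\widetilde G_{X(\xi)})^*$. Conjugating and restricting gives
\eqref{e:code}.

A procedure makes finitely many queries on each $f_\xi$, and each answer is
locally constant in $\xi$. Its output is therefore a continuous function of
$\xi$. Thus (B1) applies to every coordinate of the result of a method with $r$
limits.

\emph{Step 3: the choice of $(G_Y)$.} For $Y\in\Delta$, let
$\nu(Y)=\min\{i\mid Y_i=0\}$, with $\nu(\one)=\infty$. Suppose that
$H_\nu\uparrow H_\infty$ pointwise in $\Gamma_0(\RR^p)$ and that
$H_\infty\leq H_1+c$. Then $G_Y=H_{\nu(Y)}$ is admissible, by fact (c) in the
proof of Theorem~\ref{t:up}.

\ref{t:lowi}: Take $p=1$ and
\begin{equation}\label{e:H}
H_\nu(x)=-4^{-\nu}\big(2+(-1)^\nu x\big)+\iota_{[-1,1]}(x),\qquad
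H_\infty=\iota_{[-1,1]}.
\end{equation}
These functions increase with $\nu$ and have minimizers. For finite $\nu$ the
only minimizer is $(-1)^\nu$. Let $A=\bigcup_iA_i$ and $B=\bigcup_iB_i$ be as in
(B3) with $r=d+1$, where $A_i,B_i\in\Pi^0_d$. Set $Y_{2i}=1-1_{A_i}$ and
$Y_{2i-1}=1-1_{B_i}$. Then $\nu(Y(\xi))$ is finite and even on $A$, and finite
and odd on $B$. Applied to the family in \eqref{e:code}, a method with $d$
limits would give a function of $\xi$ equal to $1$ on $A$ and to $-1$ on $B$. By
(B1), the preimages of $1$ and $-1$ would be disjoint $\Pi^0_{d+1}$ sets
containing $A$ and $B$. This contradicts (B3).

\ref{t:lowii}: Keep \eqref{e:H}. Take $P\in\Sigma^0_d\setminus\Pi^0_d$, and set
$Y_1=1_P$ and $Y_i=0$ for $i\geq2$. Then $\prox_F0$ equals $1/16$ on $P$ and
$-1/4$ elsewhere. By (B1), a method with $d-1$ limits would force
$P\in\Pi^0_d$.

\ref{t:lowiii}: Take $p=2$ and, with $1/\infty=0$,
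\begin{equation}\label{e:H2}
H_\nu(x_1,x_2)=\max\Big\{x_2-\frac{x_1}\nu,\;-\frac{1+x_2}\nu\Big\}
+\iota_{\left[0,+\infty\right[\times[0,1]}(x_1,x_2).
\end{equation}
These functions increase with $\nu$, lie between $-2$ and $1$ on their common
domain, and attain the minimum $-2/\nu$. All minimizers satisfy $x_2=1$ if
$\nu<\infty$, and $x_2=0$ if $\nu=\infty$. Take
$A=\bigcup_iA_i\in\Sigma^0_{d+1}\setminus\Pi^0_{d+1}$ with $A_i\in\Pi^0_d$, and
set $Y_i=1-1_{A_i}$. Under the weakened requirement, the second coordinates of
the outputs would still have the $d$-fold iterated limit $1_A$. This contradicts
(B1).
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}
\item A duality gap is not the cause. The pairs in Corollary~\ref{c:plane} have
compact domains, and hence no gap. For $d=1$, the instances in
Theorem~\ref{t:low}\ref{t:lowiii} consist in minimizing $f_\xi+\iota_{\{y=0\}}$
on $\RR^3$. By \eqref{e:lift}, the multiplier $n$ has dual value at least
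$\min G_{Y^n(X(\xi))}-1/n$, which tends to the optimal value. So, even without a
gap, no algorithm can ensure in $\RR^3$ that the distance to the set of
minimizers tends to $0$.
\item Theorem~\ref{t:low} extends to randomized methods with measurable outputs
that succeed almost surely on each instance. In Step~3, replace the relevant
coordinate of each output with the expectation of its projection onto $[-1,1]$.
By dominated convergence this expectation is continuous in $\xi$ and commutes
with the limits.
\item By Theorem~\ref{t:mod}, there is no weakest sufficient condition of the
type \eqref{e:qual}. Any one modulus suffices, and so does the family of all
H\"older moduli, but the family of all moduli does not.
\end{enumerate}
\end{remark}

\section{Applications to minimization problems}\label{s:4}
We return to \cite[Problem~3.1]{DV}. It is solved there under two hypotheses: an
interiority condition for the infimal convolutions, and a range condition that
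provides a Kuhn--Tucker point. We drop both.

\begin{problem}\label{prob1}
For $1\leq i\leq m$ and $1\leq k\leq s$, let $f_i\in\Gamma_0(\HH_i)$,
$\ell_k\in\Gamma_0(\XX_k)$, $g_k\in\Gamma_0(\YY_k)$, $z_i\in\HH_i$ and
$r_k\in\GG_k$. Let $L_{k,i}\colon\HH_i\to\GG_k$, $N_k\colon\GG_k\to\XX_k$ and
$M_k\colon\GG_k\to\YY_k$ be linear and bounded, and let $\varphi$ be convex with
a Lipschitzian gradient on $\HH_1\oplus\cdots\oplus\HH_m$. The problem is to
\begin{equation}\label{e:primal}
\underset{x=(x_1,\ldots,x_m)}{\text{minimize}}\;
\sum_{k=1}^s\big((\ell_k\circ N_k)\cinf(g_k\circ M_k)\big)
\Big(\sum_{i=1}^mL_{k,i}x_i-r_k\Big)
+\sum_{i=1}^m\big(f_i(x_i)-\scal{x_i}{z_i}\big)+\varphi(x).
\end{equation}
We assume that the compositions, the closed infimal convolutions and the
objective are proper, and that a minimizer exists.
\end{problem}

\begin{corollary}\label{c:main}
The following hold for Problem~\ref{prob1}.
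\begin{enumerate}
\item\label{c:i} Four limits always suffice, and there is a form, with spaces of
dimension at most four, for which three do not. In the same sense, the exact
number of limits is three when all $N_k$ and $M_k$ are identities, three when
$\varphi=q$, and two for problem \eqref{e:p2}.
\item\label{c:ii} Suppose that the spaces are finite-dimensional and that all
the functions are semialgebraic. Set
\begin{equation}\label{e:par}
\gamma_n=n^{-1/2},\qquad
\lambda_{j,n}=\exp\big(-(\log(n+2))^{1/(j+1)}\big)\quad(1\leq j\leq4).
\end{equation}
Start from any $x_{i,1}\in\HH_i$ and $y_{k,1},w_{k,1}\in\GG_k$, write
$x_n=(x_{1,n},\ldots,x_{m,n})$, and iterate
\begin{equation}\label{e:alg}
\begin{array}{l}
\operatorname{For}\;n=1,2,\ldots\\
\left\lfloor
\begin{array}{l}
\operatorname{For}\;k=1,\ldots,s\\
\left\lfloor
\begin{array}{l}
v_{k,n}=\lambda_{3,n}^{-1}\big(\sum_{i=1}^mL_{k,i}x_{i,n}-r_k-y_{k,n}-w_{k,n}\big)\\[1mm]
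a_{k,n}=\lambda_{1,n}^{-1}(\Id-\prox_{\lambda_{1,n}\ell_k})(N_ky_{k,n})\\[1mm]
b_{k,n}=\lambda_{1,n}^{-1}(\Id-\prox_{\lambda_{1,n}g_k})(M_kw_{k,n})\\[1mm]
y_{k,n+1}=y_{k,n}-\gamma_n(N_k^*a_{k,n}+\lambda_{2,n}y_{k,n}-v_{k,n})\\[1mm]
w_{k,n+1}=w_{k,n}-\gamma_n(M_k^*b_{k,n}+\lambda_{2,n}w_{k,n}-v_{k,n})
\end{array}
\right.\\[2mm]
\operatorname{For}\;i=1,\ldots,m\\
\left\lfloor
\begin{array}{l}
p_{i,n}=\lambda_{3,n}^{-1}(\Id-\prox_{\lambda_{3,n}f_i})x_{i,n}\\[1mm]
x_{i,n+1}=x_{i,n}-\gamma_n\big(\nabla_i\varphi(x_n)-z_i+p_{i,n}
+\sum_{k=1}^sL_{k,i}^*v_{k,n}+\lambda_{4,n}x_{i,n}\big).
\end{array}
\right.
\end{array}
\right.
\end{array}
\end{equation}
Then $(x_n)_{n\in\NN}$ converges to the solution of \eqref{e:primal} of least
norm.
\end{enumerate}
\end{corollary}

\begin{proof}
\ref{c:i}: The upper bounds follow from Theorem~\ref{t:up}\ref{t:upii}. When
$\varphi=q$, note that the solution is $\prox_F0$, where $F$ is the rest of the
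objective.

For the lower bounds, take $m=s=1$, $\HH_1=\RR$ and $\GG_1=\YY_1=\RR^3$. Let
$f_1$, $z_1$ and $r_1$ vanish, and let $L_{1,1}x=(x,0,0)$, $M_1=\Id$ and
$g_1=\iota_{\{(0,0)\}\times\RR}$. Since $g_1^*=\iota_{\RR^2\times\{0\}}$, every
$G\in\Gamma_0(\RR^3)$ satisfies
\[
(G\cinf g_1)\circ L_{1,1}=\Theta_1\big((\Theta_1(G^*))^*\big)=\Theta_2(G^*).
\]
With $\ell_1=f\in\Gamma_0(\RR^4)$ and $N_1u=(u,0)$, we have
$G=\ell_1\circ N_1=\Theta_1f$, and the objective is $\Theta_3f+\varphi$. Apply
Theorem~\ref{t:low}\ref{t:lowi} with $\varphi=0$, and
Theorem~\ref{t:low}\ref{t:lowii} with $\varphi=q$. With $N_1=\Id$, $\varphi=0$
and $\ell_1=f^*$, where $f\in\Gamma_0(\RR^3)$, the objective is $\Theta_2f$. By
\eqref{e:moreau}, queries to $f^*$ are equivalent to queries to $f$, so
Theorem~\ref{t:low}\ref{t:lowi} applies again. Finally, $\Theta_1f$ is an
instance of \eqref{e:p2}.

\ref{c:ii}: For $u=(x,y,w)$ and
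$0<\lambda_1\leq\cdots\leq\lambda_4\leq1$, set
\begin{align*}
\Psi_\lambda(u)={}&\varphi(x)+\lambda_4q(x)
+\sum_{i=1}^m\big(e_{\lambda_3}f_i(x_i)-\scal{x_i}{z_i}\big)
+\frac1{\lambda_3}\sum_{k=1}^sq\Big(\sum_{i=1}^mL_{k,i}x_i-r_k-y_k-w_k\Big)\\
&+\sum_{k=1}^s\big(e_{\lambda_1}\ell_k(N_ky_k)+e_{\lambda_1}g_k(M_kw_k)
+\lambda_2q(y_k)+\lambda_2q(w_k)\big).
\end{align*}
For $U,V\in\Gamma_0(\GG_k)$ we have
$(e_{\lambda_2}U^*+e_{\lambda_2}V^*)^*=(U+\lambda_2q)\infc(V+\lambda_2q)$,
because envelopes are continuous. In the notation of Theorem~\ref{t:up}, it
follows that $\min_{y,w}\Psi_\lambda(\cdot,y,w)=F_\lambda+\lambda_4q$. Hence
$x(\lambda)$ is the first component of the minimizer of $\Psi_\lambda$. Let
$\Psi_n$ correspond to the parameters \eqref{e:par}, and let $\overline u_n$ be
its minimizer. Then \eqref{e:alg} reads
$u_{n+1}=u_n-\gamma_n\nabla\Psi_n(u_n)$. The parameters satisfy
\eqref{e:sched}. By Theorem~\ref{t:up}\ref{t:upiii}, it remains to show that
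$u_n-\overline u_n\to0$.

Let $h\in\Gamma_0(\HH)$, $\alpha,\beta>0$ and $v=\nabla e_\beta h(a)$. Then
$v=\nabla e_\alpha h(a+(\alpha-\beta)v)$, and therefore
\begin{equation}\label{e:yos}
\|\nabla e_\alpha h(a)-\nabla e_\beta h(a)\|
\leq|1-\beta/\alpha|\,\|\nabla e_\beta h(a)\|.
\end{equation}
In particular, $\|\nabla e_\alpha h(a)\|\leq\|\nabla e_1h(a)\|/\alpha$ for
$\alpha\leq1$. Put $\tau_n=\lambda_{1,n}$, and let $c$ denote constants
independent of $n$. The function $\Psi_n$ is $\tau_n$-strongly convex, its
gradient is $c/\tau_n$-Lipschitzian, and $\|\nabla\Psi_n(0)\|\leq c/\tau_n$.
Thus $\|\overline u_n\|\leq c/\tau_n^2$. Since
$\lambda_{j,n}/\lambda_{j,n+1}=1+O(1/n)$, inequality \eqref{e:yos} gives
\[
\|\nabla\Psi_{n+1}(\overline u_n)-\nabla\Psi_n(\overline u_n)\|
\leq\frac{c(1+\|\overline u_n\|)}{n\tau_n},
\quad\text{whence}\quad
\|\overline u_{n+1}-\overline u_n\|\leq\frac c{n\tau_n^4}.
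\]
Now $\tau_n=n^{-o(1)}$. For large $n$, the step $\gamma_n$ is thus at most the
inverse of the Lipschitz constant of $\nabla\Psi_n$, and
\[
\|u_{n+1}-\overline u_{n+1}\|
\leq(1-\gamma_n\tau_n)\|u_n-\overline u_n\|+\frac c{n\tau_n^4}.
\]
Since $\sum_n\gamma_n\tau_n=+\infty$ and
$n^{-1}\tau_n^{-4}=o(\gamma_n\tau_n)$, we conclude that
$u_n-\overline u_n\to0$.
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}
\item Each iteration of \eqref{e:alg} uses every proximity operator, every
linear operator and every adjoint once. No norm or Lipschitz constant has to be
known. The parameters decrease very slowly, and we make no claim of practical
efficiency.
\item Take $m=s=1$, $\varphi=0$, $N_1=M_1=\Id$ and $\ell_1=g_1=\iota_{\{0\}}$,
and let $f_1$ be the indicator function of the positive semidefinite cone. Then
\eqref{e:alg} converges to a solution of every semidefinite program whose
optimum is attained, including those with a positive duality gap.
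\end{enumerate}
\end{remark}

The functions in Corollary~\ref{c:plane} take the value $+\infty$. Once infimal
convolutions are present, the obstruction also occurs with smooth real-valued
data.

\begin{example}
On $\RR^2$, let $g(x,y)=x^2/2$. Consider the convex functions $\ell$ with a
$1$-Lipschitzian gradient for which $\ell\infc g$ is real-valued and has a
minimizer. No algorithm converges to a minimizer of $\ell\infc g$ for all such
$\ell$, even if it may also evaluate $\ell$ and $\nabla\ell$.

To see this, let $J_\nu(x)=4^{-\nu}(2-(-1)^\nu x)+\iota_{[-1,1]}(x)$ and
$J_\infty=\iota_{[-1,1]}$. The conjugates $H_\nu=J_\nu^*$ increase uniformly to
$H_\infty$. Apply Step~2 of the proof of Theorem~\ref{t:low} to this family,
with $d=1$ and the map $Y$ used for \ref{t:lowi}. Set $\ell_\xi=e_1f_\xi^*$.
Then $\ell_\xi=q-e_1f_\xi$, $\nabla\ell_\xi=\prox_{f_\xi}$ and
$e_\gamma\ell_\xi=e_{1+\gamma}f_\xi^*$, so all answers are locally constant in
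$\xi$. Taking conjugates gives $(\ell_\xi\cinf g)(x,y)=e_2J_\nu(x)$, where
$\nu=\nu(Y(\xi))$. The convex function $\ell_\xi\infc g$ lies between this
function and $\ell_\xi$. It is therefore real-valued and continuous, so it
equals $\ell_\xi\cinf g$. For finite $\nu$ its minimizers satisfy
$x=(-1)^\nu$, and (B1) and (B3) give a contradiction as before.
\end{example}

The last example shows that, in infinite dimension, subspaces and a quadratic
function already defeat the usual iterations.

\begin{example}
Let $\HH=\ell^2(\NN\times\NN)$, with canonical basis $(u_{ij})$. Set
$a_i=\sum_j2^{-j}u_{ij}$ and $b=\sum_i2^{-i}a_i$, and let $W$ be the closed span
of the $a_i$. For $X\in\{0,1\}^{\NN\times\NN}$, let $V_X$ be the closed span of
those $u_{ij}$ with $X_{ij}=0$. Consider the least squares problem
\begin{equation}
\underset{x\in V_X\cap W}{\text{minimize}}\;\big(\scal xb-1\big)^2.
\end{equation}
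It always has a solution. If some row of $X$ vanishes, every solution satisfies
$\scal xb=1$. Otherwise $V_X\cap W=\{0\}$. Both cases occur for a dense set of
$X$. The projection of $x$ onto $V_X$ is jointly continuous in $(X,x)$.

Consider an algorithm in which each procedure makes a prescribed number of
queries, and in which queries and outputs depend continuously on the earlier
answers. This includes \eqref{e:alg} and the error-free iteration of \cite{DV}.
Its outputs $x_n$ are continuous in $X$. If they converged weakly to a solution
for every $X$, then $\lim_n\scal{x_n}b$ would be a pointwise limit of continuous
functions with no point of continuity. Baire's theorem excludes this.
\end{example}

\end{document}
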